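# EXACT ALMOST SURE RATES FOR KERNEL DENSITY ESTIMATORS AT THE BOUNDARY OF SHORT-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary causal processes that have bounded conditional densities, a finite moment of some order, and cumulative $L^2$ predictive dependence measure $O(nl(n))$, where $l$ is nondecreasing and slowly varying. For compactly supported Hölder kernels and regularly varying bandwidths, we determine which slowly varying factors, of at least logarithmic order, give almost sure uniform bounds throughout this class. For second-order kernels and densities with bounded second derivative, the kernel estimator with the usual bandwidth keeps the rate $(\log n/n)^{2/5}$ throughout the class if and only if $l$ is bounded. The lower bounds come from a stationary binary search, which also yields the sharp form of the $L^2$ maximal inequality for predictive dependence measures.

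## 1. Introduction

Let $\{\varepsilon_n\}_{n\in\mathbb Z}$ be independent and identically distributed (iid), let $\mathcal F_n=(\dots,\varepsilon_{n-1},\varepsilon_n)$, and let
$$X_n=J(\mathcal F_n)\tag{1.1}$$
have distribution function $F$ and density $f$. Write $F_n$ for the empirical distribution function of $X_1,\dots,X_n$, and put $\widetilde G_n=\sqrt n(F_n-F)$. The oscillation modulus and the kernel density estimator are
$$\widetilde\Delta_n(b_n)=\sup_{|x-y|\le b_n}|\widetilde G_n(x)-\widetilde G_n(y)|,\qquad f_n(x)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big).$$
For iid data, the exact uniform rate of $f_n$ goes back to Stute [7]. Under dependence, both statistics are governed by a martingale and by the sum
$$H_n(x)=\sum_{t=0}^{n-1}[f_1(x|\mathcal F_t)-f(x)],$$
where $f_1(\cdot|\mathcal F_t)$ is the conditional density of $X_{t+1}$.

Wu [10], Wu, Huang and Huang [12], and Xiao and Yin [13] bound $H_n$ by means of the predictive dependence measures of [9]. The cumulative versions $\overline\Theta_2(n)$ and $\overline\Psi_2(n)$ of these measures refer to the conditional density and to its derivative. When $\overline\Theta_2(n)+\overline\Psi_2(n)=O(n)$, the estimator has the iid rate [13, Theorem 3.1], and a theorem of Cuny [3] gives $\sup_x|H_n(x)|=O_{\rm a.s.}(\sqrt{n\log\log n})$. When the sum is $O(nl(n))$ with $l$ slowly varying, the proof of [13, Lemma 3.4] arrives at
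$$\sup_x|H_n(x)|=o_{\rm a.s.}\big(\sqrt{nl(n)\log n}\,\log\log n\big).\tag{1.2}$$
If $l$ is a power of $\log n$, this gains about a factor $\log n$ over [12]. The gain rests on the estimate
$$\int_{\mathbb R}E\max_{k\le n}H_k^2(x)\,dx=O(\overline\Theta_2(n)),\tag{1.3}$$
which is derived there from Doob's inequality, although $(H_k)$ need not be a martingale.

This paper determines how far these results can be improved, under Condition 2.1 below.

* For the iid rate, the assumption on $\overline\Psi_2$ can be dropped. The remaining assumption $\overline\Theta_2(n)=O(n)$ cannot then be relaxed to $O(nl(n))$, however slowly $l$ diverges (Corollary 3.2).
* For nondecreasing unbounded $l$, we characterize the slowly varying normalizations, from $\sqrt{\log n}$ upwards, that are valid for the whole class (Theorem 3.1). The bound (1.2) turns out to be true. For $l(n)=(\log n)^s$ with $s>0$, its factor $\log\log n$ can be replaced by $(\log\log n)^\beta$ exactly when $\beta>1/2$.
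* The estimate (1.3) is false. The missing factor is $\log n$, and we find the sharp inequality for each nondecreasing, unbounded, slowly varying $l$ (Theorem 3.9).

Thus the worst-case growth of $H_n$ jumps from $\sqrt{n\log\log n}$ to beyond $\sqrt{n\log n}$ as soon as short-range dependence fails.

The examples are built from the binary search martingale. This martingale is familiar from the study of summation operators (see [8]) and from lower bounds in online learning [1]. Widely separated lags are also a known device in counterexamples about projective criteria; see [4]. What is needed here is a stationary search whose predictive dependence measures do not pay for the randomness of its path. A duality argument then matches it to the upper bound.

## 2. Conditions and notation

The letters $C$ and $c$ denote positive constants that may change from one occurrence to the next. Let $f_k(\cdot|\mathcal F_0)$ be the conditional density of $X_k$. Let $\mathcal F_0^*$ be $\mathcal F_0$ with $\varepsilon_0$ replaced by an independent copy. As in [12, 13], put
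$$\overline\theta_2(k)^2=\int_{\mathbb R}E|f_{1+k}(x|\mathcal F_0)-f_{1+k}(x|\mathcal F_0^*)|^2dx,\qquad k\ge0.$$
To a nonnegative sequence $\theta$, extended by zero to $k<0$, we attach
$$\Theta(n)=\sum_{i\in\mathbb Z}\Big(\sum_{k=i}^{i+n-1}\theta(k)\Big)^2=\sum_{r,s}\theta(r)\theta(s)(n-|r-s|)_+.\tag{2.1}$$
The choice $\theta=\overline\theta_2$ gives $\overline\Theta_2$. Using first or second $x$-derivatives of the conditional densities gives $\overline\Psi_2$ or $\overline\Phi_2$.

By (2.1), the ratio $\Theta(n)/n$ is nondecreasing and $\Theta(mn)\le m^2\Theta(n)$. Moreover, $\Theta(n)=O(n)$ if and only if $\sum_k\theta(k)<\infty$.

**Condition 2.1.**

(i) $\sup_xf_1(x|\mathcal F_0)\le C_0$ almost surely for a constant $C_0$, and $E|X_0|^a<\infty$ for some $a>0$.

(ii) $K$ is Hölder continuous on $\mathbb R$, vanishes outside $[-1,1]$ and has integral one. The bandwidth $b_n\to0$ is regularly varying with index greater than $-1$.

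(iii) $\int uK(u)\,du=0$, and $f$ has a bounded continuous second derivative.

Under (ii) and (iii), Taylor's formula gives $\sup_x|Ef_n(x)-f(x)|=O(b_n^2)$. Define the martingale parts $P_n$ and $\widetilde G_{n,1}$ by
$$n(f_n-Ef_n)=P_n+Q_n,\qquad Q_n(x)=\int K(u)H_n(x-b_nu)\,du,$$
$$\widetilde G_n(x)=\widetilde G_{n,1}(x)+n^{-1/2}\int_{-\infty}^xH_n(u)\,du.$$
Under (i) and (ii), with no assumption on the dependence measures,
$$\sup_x|P_n(x)|=O_{\rm a.s.}\Big(\sqrt{\frac{n\log n}{b_n}}\Big),\qquad\sup_{|x-y|\le b_n}|\widetilde G_{n,1}(x)-\widetilde G_{n,1}(y)|=O_{\rm a.s.}(\sqrt{b_n\log n}).\tag{2.2}$$
These are [13, Lemma 3.4(i)], taken from [12], and [10, Lemma 3.3]. Neither uses (1.3).

We shall also work with a general centered, square integrable process $Y_t=g(\mathcal F_t)$ in a separable real Hilbert space $(\mathcal H,|\cdot|)$. Write $\|Z\|=(E|Z|^2)^{1/2}$, and put
$$S_n=\sum_{t=0}^{n-1}Y_t,\qquad\mathcal P_i=E(\cdot|\mathcal F_i)-E(\cdot|\mathcal F_{i-1}),\qquad\theta(k)=\sqrt2\,\|\mathcal P_0Y_k\|.$$
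Then $Y_t=\sum_{i\le t}\mathcal P_iY_t$.

For $Y_t=f_1(\cdot|\mathcal F_t)-f$ in $L^2(\mathbb R)$, we have $S_n=H_n$ and $\theta=\overline\theta_2$. Indeed, the two densities in the definition of $\overline\theta_2(k)$ are conditionally iid given $\mathcal F_{-1}$. If $\overline\Theta_2$ and $\overline\Psi_2$ are finite, the same orthogonal series converges in the Sobolev space $W^{1,2}(\mathbb R)$, and for that space $\Theta\le2(\overline\Theta_2+\overline\Psi_2)$.

Unless stated otherwise, $l$ is positive, nondecreasing, slowly varying and **unbounded**. The function $\rho$ is positive and slowly varying, with $\rho(n)\ge\log n$ for large $n$. We write $l_j=l(3^j)$, $l_{-1}=0$ and $\rho_j=\rho(3^j)$. Slow variation gives $l_{j+k}\le C2^kl_j$ for $j,k\ge0$.

**Definition 2.2.** The function $\rho$ is *admissible* for $l$ if some positive nondecreasing sequence $(h_j)$ satisfies
$$\sum_{j\ge0}\frac{l_j-l_{j-1}}{h_j}<\infty\qquad\text{and}\qquad\sum_{j=0}^dh_j=O(\rho_d).\tag{2.3}$$

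Since $l$ is unbounded, (2.3) forces $h_j\to\infty$. Hence every admissible $\rho$ satisfies $\log n=o(\rho(n))$. With $\mu_j=1/h_j-1/h_{j+1}$, the series in (2.3) equals $\sum_j\mu_jl_j$. Explicit tests for admissibility are given in Section 4.

## 3. Main results

### 3.1. Oscillations of kernel density estimators

Put
$$R_n^{(1)}=\sqrt{nb_n}\sup_x|f_n(x)-Ef_n(x)|,\qquad R_n^{(2)}=\frac{\widetilde\Delta_n(b_n)}{\sqrt{b_n}},\qquad R_n^{(3)}=\frac{\sup_x|Q_n(x)|}{\sqrt n}.$$
Let $f_0$ be the probability density proportional to $\exp\{-(1+x^2)^{1/4}\}$.

**Theorem 3.1.** *Assume Condition 2.1(ii), and let $l$ and $\rho$ be as in Section 2.*

(i) *Suppose that $\rho$ is admissible for $l$. Every process (1.1) satisfying Condition 2.1(i) and $\overline\Theta_2(n)=O(nl(n))$ has*
$$R_n^{(1)}+R_n^{(2)}=o_{\rm a.s.}(\sqrt{\rho(n)}).$$
*If also $\overline\Psi_2(n)=O(nl(n))$, then $R_n^{(3)}$ and $n^{-1/2}\sup_x|H_n(x)|$ obey the same bound.*

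(ii) *Suppose that $\rho$ is not admissible for $l$. There is a process (1.1) with $\overline\Theta_2(n)=O(nl(n))$ such that*
$$\limsup_{n\to\infty}\frac{R_n^{(i)}}{\sqrt{\rho(n)}}=\infty\quad\text{almost surely}\tag{3.1}$$
*for $i=1,2$. There is a second process, with $\overline\Theta_2(n)+\overline\Psi_2(n)+\overline\Phi_2(n)=O(nl(n))$, for which (3.1) holds with $i=3$. Both have marginal density $f_0$, and their conditional densities are infinitely differentiable and lie between $f_0/2$ and $3f_0/2$.*

**Corollary 3.2.** *Let $l$ be positive, nondecreasing and slowly varying, possibly bounded. Fix $K$ as in Condition 2.1, and let $b_n=(\log n/n)^{1/5}$. The bound*
$$\sup_x|f_n(x)-f(x)|=O_{\rm a.s.}\big((\log n/n)^{2/5}\big)$$
*holds for all processes satisfying Condition 2.1 and $\overline\Theta_2(n)=O(nl(n))$ if and only if $l$ is bounded.*

**Remark 3.3.** For polynomially decreasing bandwidths, the first process in Theorem 3.1(ii) does not satisfy $\overline\Psi_2(n)=O(nl(n))$, so there is no conflict with [13, Theorem 3.1]. The second process satisfies all the dependence assumptions of [13] with $\alpha=1$. In both examples $\overline\theta_2$ is supported on widely separated blocks of lags. We make no lower bound claim for monotone dependence measures.

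The upper bound uses two inequalities. The proof of the second combines the hyperbolic cosine method of Pinelis [6] with self-normalization as in Bercu and Touati [2].

**Lemma 3.4.** *For $1\le n_1<\dots<n_M\le N$ and $\lambda>0$, with an absolute constant $C$,*
$$E\max_{m\le M}|S_{n_m}|^2\le C\,\Theta(N)\log(M+1),\tag{3.2}$$
$$P\Big(\max_{m\le M}\frac{|S_{n_m}|^2}{n_m\log(m+1)}>\lambda\Big)\le\frac{C\,\Theta(N)}{N\lambda}.\tag{3.3}$$

*Proof.* For $p\ge2$, martingale differences with values in an $L^p$ space satisfy
$$E\Big|\sum_iD_i\Big|_{L^p}^2\le(p-1)\sum_iE|D_i|_{L^p}^2$$
by [6, Propositions 2.1 and 2.5]. This applies to $\ell^p_M(\mathcal H)$, because $\mathcal H$ embeds isometrically in $L^p$ through Gaussian variables. The vector $(\mathcal P_iS_{n_m})_{m\le M}$ has norm at most $M^{1/p}\sum_{t=0}^{N-1}|\mathcal P_iY_t|$. By Minkowski's inequality, the left side of (3.2) is therefore at most $(p-1)M^{2/p}\Theta(N)$. Taking $p=2+\log M$ proves (3.2).

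For (3.3), let $\chi(x)=\cosh|x|$. Its gradient and Hessian at $x$ have norm at most $\chi(x)$, and $\chi(x+y)\le e^{|y|}\chi(x)$. With $t=|y|$, Taylor's formula gives
$$\chi(x+y)\le(e^t-t)\chi(x)+\langle\nabla\chi(x),y\rangle.$$
Since $e^t-t\le e^{t^2}$ and $t(1-e^{-t^2})\le t^2$, it follows that
$$e^{-t^2}\chi(x+y)\le(1+t^2)\chi(x)+\langle\nabla\chi(x),y\rangle.\tag{3.4}$$

Fix $n\le N$, and put
$$D_i=\mathcal P_iS_n,\qquad v_i=|D_i|^2+E(|D_i|^2|\mathcal F_{i-1}),\qquad V_n=\sum_iv_i.$$
By (3.4), for $u>0$ the sequence
$$\chi\Big(u\sum_{i=-R}^kD_i\Big)\exp\Big(-u^2\sum_{i=-R}^kv_i\Big)$$
is a supermartingale in $k$ with initial value one. Letting $R\to\infty$ and using Fatou's lemma, we get
$$E\big[(\chi(uS_n)-1)e^{-u^2V_n}\big]\le1-Ee^{-u^2V_n}\le u^2EV_n.$$
For $z\ge1$ and $v>0$, the choice $u^2=z/v$ yields
$$P(|S_n|^2>4zv,\ V_n\le v)\le\frac{EV_n}{v}\,\frac{ze^z}{\cosh2z-1}\le C\,\frac{EV_n}{v}\,ze^{-z}.\tag{3.5}$$

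Next we dominate $V_n$ by a stationary sum. Let $\omega_r=\theta(r)^{-1}\sum_{|s-r|<N}\theta(s)$, with $\omega_r=0$ when $\theta(r)=0$. The Cauchy–Schwarz inequality gives
$$|D_i|^2\le\sum_{t=0}^{n-1}\omega_{t-i}|\mathcal P_iY_t|^2.$$
Hence $V_n\le\sum_{t=0}^{n-1}U_t$ for all $n\le N$, where
$$U_t=\sum_{r\ge0}\omega_r\big[|\mathcal P_{t-r}Y_t|^2+E(|\mathcal P_{t-r}Y_t|^2|\mathcal F_{t-r-1})\big].$$
This sequence is stationary, and by (2.1),
$$EU_0=\sum_{|r-s|<N}\theta(r)\theta(s)\le\frac{\Theta(2N)}N\le\frac{4\Theta(N)}N.$$
The maximal ergodic inequality shows that $V_n\le\lambda n$ for all $n\le N$, outside an event of probability at most $EU_0/\lambda$. Apply (3.5) with $n=n_m$, $v=\lambda n_m$ and $z=2\log(m+1)$, and sum over $m$. This proves (3.3) with $8\lambda$ in place of $\lambda$, which suffices. ∎

**Lemma 3.5.** *If $\Theta(n)=O(nl(n))$ and $\rho$ is admissible for $l$, then $|S_n|^2=o_{\rm a.s.}(n\rho(n))$.*

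*Proof.* It is enough to show that convergence of the series in (2.3) implies
$$|S_n|^2=O_{\rm a.s.}\Big(n\sum_{j\le d}h_j\Big),\qquad3^d\le n<3^{d+1}.\tag{3.6}$$
Indeed, choose $c_j\uparrow\infty$ with $\sum c_j\mu_jl_j<\infty$, and put $1/h_j'=\sum_{k\ge j}c_k\mu_k$. Then (3.6) applies to $h'$, and $\sum_{j\le d}h'_j=o(\rho_d)$.

Let $j_0=0$ and $j_{i+1}=\min\{j:h_j>2h_{j_i}\}$. Put
$$g_i=h_{j_i},\qquad L_i=j_{i+1}-j_i,\qquad N_i=3^{j_i},\qquad\beta_i=\frac{\Theta(N_{i+1})}{N_{i+1}g_i}.$$
We have $\beta_i\le Cl_{j_{i+1}-1}/g_i$ and $\sum_{i:j_{i+1}>j}1/g_i\le4/h_j$. Therefore
$$\sum_i\beta_i\le C\sum_j\frac{l_j-l_{j-1}}{h_j}<\infty.$$

Independently of the process, choose random grids $\mathbb Z=\Gamma_0\supset\Gamma_1\supset\cdots$, where $\Gamma_{i+1}$ is a uniformly chosen coset of $N_{i+1}\mathbb Z$ inside $\Gamma_i$. Their joint law is shift invariant. Let $t(i)$ be the largest point of $\Gamma_i$ not exceeding $t$. Extend $S$ to $\mathbb Z$ by $S_{t+1}-S_t=Y_t$, and set
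$$Z_i(t)=\max_{1\le m\le3^{L_i}}|S_{t(i+1)+mN_i}-S_{t(i+1)}|^2,\qquad W(t)=\sum_i\frac{Z_i(t)}{N_{i+1}L_ig_i}.$$
The sequence $W$ is stationary, and $EW(0)\le C\sum\beta_i$ by (3.2). The ergodic theorem gives $\sum_{|s|\le2n}W(s)=O_{\rm a.s.}(n)$.

Let $N_I\le n<N_{I+1}$ and $t\in\{0,n\}$. For $i<I$, the function $Z_i$ is constant on an interval of $N_{i+1}\le n$ integers containing $t$. Thus
$$|S_t-S_{t(I)}|^2\le\Big(\sum_{i<I}L_ig_i\Big)\sum_{i<I}\frac{Z_i(t)}{L_ig_i}\le\Big(\sum_{j<j_I}h_j\Big)\sum_{|s|\le2n}W(s).\tag{3.7}$$

It remains to bound $S_{n(I)}-S_{0(I)}$. We have $n(I)-0(I)=mN_I\le2n$ for some $1\le m\le3^{d+1-j_I}\le3^{L_I}$. Conditionally on the grids, apply (3.3) to the sums starting at $0(I)$, with $n_m=mN_I$, $N=N_{I+1}$ and $\lambda=g_I$. The exceptional probability is at most $C\beta_I$. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$|S_{n(I)}-S_{0(I)}|^2\le Cng_I(d+1-j_I)\le Cn\sum_{j=j_I}^dh_j.$$
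Together with (3.7), this proves (3.6). ∎

We turn to the construction. Its parameters are a set $\mathcal D$ of nonnegative integers, numbers $p_d\in(0,1]$, and weights $a_{d,j}\ge0$ for $d\in\mathcal D$ and $0\le j\le d$. All other $a_{d,j}$ are zero. We require
$$\sum_{d\in\mathcal D}p_d\sum_{j\le k}a_{d,j}^2\le l_k\qquad\text{for every }k\ge0.\tag{3.8}$$

**Lemma 3.6.** *Under (3.8), there are mutually independent, centered, real causal processes $Y^{(d)}$, $d\in\mathcal D$, driven by one iid sequence, with the following properties. Here $S^{(d)}$ and $\theta^{(d)}$ denote their partial sums and dependence measures.*

(a) $|Y_t^{(d)}|\le3^{d/2}\max_j3^{-j}a_{d,j}$.

(b) *With probability at least $p_d/4$,*
$$\max_{3^{d+1}\le n<3^{d+2}}|S_n^{(d)}|\ge\frac{3^{d/2}}4\sum_ja_{d,j}.$$

(c) *The sequence $\theta=\sum_d\theta^{(d)}$ satisfies $\Theta(n)\le Cnl(n)$ for all $n$, where $C$ depends only on $l$.*

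*Proof.* Let $\varepsilon_i$ be uniform on $[0,1]$. Split its digits to obtain mutually independent variables of three kinds:

* Bernoulli variables $\xi_{i,d}$ with mean $p_d/(2\cdot3^{d+1})$;
* symmetric signs $r_{i,d,j}$;
* a uniform variable $u_i$, reserved for Lemma 3.8.

*The search.* Fix $d$, omit it from the notation, and put $w=3^{d+1}$. Take integer delays $0\le\tau_0<\dots<\tau_{d+1}$ with $\tau_{j+1}-\tau_j\ge w$, to be specified below. All intervals are intervals of integers.

Call $s$ a *start* if $\xi_{s-\tau_{d+1}}=1$ and $\xi_{s'-\tau_{d+1}}=0$ for $s-w<s'<s$. Distinct starts are at least $w$ apart. The probability $\pi$ that a given integer is a start satisfies
$$\frac p{4w}\le\pi\le\frac p{2w}.$$

For each start $s$, put $I_d=[s,s+w)$ and carry out the following steps for $j=d,d-1,\dots,0$.

1. The interval $I_j$ has length $3^{j+1}$. Let $[m_j,m_j+3^j)$ be its middle third.
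2. On this middle third, set $Y_t=3^{d/2-j}a_j\,r_{m_j-\tau_j,j}$.
3. Let $I_{j-1}$ be the right third of $I_j$ if $r_{m_j-\tau_j,j}=1$, and the left third otherwise.

Set $Y_t=0$ at all other times. The middle thirds are disjoint, so (a) holds.

*The large partial sum.* Let $T$ be the single point of $I_{-1}$. Every middle third with a positive sign lies to the left of $T$, and every one with a negative sign lies to its right. Whatever the signs are,
$$(S_T-S_s)-(S_{s+w}-S_T)=3^{d/2}\sum_ja_j.$$
There is a start in $[w,2w)$ with probability $w\pi\ge p/4$. In that case $s$, $T$ and $s+w$ all belong to $[w,3w)$. This proves (b).

*The projections.* Let $A_{m,j}$ be the event that $m=m_j$ for some start. Each start produces exactly one $m_j$, and different starts produce different ones. By stationarity, $P(A_{m,j})=\pi$.

This event is determined by the starts $s\le m$ and by the signs $r_{m'-\tau_{j'},j'}$ with $j'>j$ and $m'<m+w$. By the spacing of the delays, it is $\mathcal F_{m-\tau_j-1}$-measurable. Hence each term of
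$$Y_t=\sum_{j=0}^d3^{d/2-j}a_j\sum_{m=t-3^j+1}^t\mathbf 1_{A_{m,j}}\,r_{m-\tau_j,j}$$
is a martingale difference at time $m-\tau_j$. In particular, $Y$ is causal and centered, and
$$\mathcal P_0Y_k=\sum_{j=0}^d3^{d/2-j}a_j\,\mathbf 1_{\{\tau_j\le k<\tau_j+3^j\}}\,\mathbf 1_{A_{\tau_j,j}}\,r_{0,j}.$$
So $\theta^{(d)}$ is constant on each block $[\tau_j,\tau_j+3^j)$ and vanishes outside these blocks. Its sum over the $j$th block is
$$\Lambda_{d,j}=(2\pi3^d)^{1/2}a_{d,j}\le p_d^{1/2}a_{d,j},$$
which does not depend on the delays.

*The delays.* Number the pairs $(d,j)$ lexicographically by $\nu=1,2,\dots$. Place their blocks on the lag axis in this order, leaving a gap of $G_\nu$ lags before block $\nu$. Since $l$ is unbounded, we can take $G_\nu$ strictly increasing with
$$G_\nu\ge3^{d+1},\qquad l(G_\nu)\ge(\Lambda_1+\dots+\Lambda_\nu)^2.$$
This fixes $\tau_0,\dots,\tau_d$ for every $d$, and we put $\tau_{d+1}=\tau_d+w$.

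Consider the windows of $n$ consecutive lags in (2.1), and let $\nu(n)$ be the number of gaps with $G_\nu\le n$. A window that meets a block $\nu>\nu(n)$ meets no other block. Its sum is then at most $\Lambda_\nu\min(1,n3^{-j})$. Every other window has sum at most $\sum_{\nu\le\nu(n)}\Lambda_\nu\le l(n)^{1/2}$. Since each lag belongs to exactly $n$ windows,
$$\frac{\Theta(n)}n\le l(n)+\sum_{d,j}p_da_{d,j}^2\min(1,n3^{-j}).$$
If $3^k\le n<3^{k+1}$, then by (3.8) the last sum is at most $l_k+\sum_{i\ge1}3^{1-i}l_{k+i}\le Cl_k$. This proves (c). ∎

The next lemma supplies parameters whenever (2.3) fails.

**Lemma 3.7.** *Suppose that $\rho$ is not admissible for $l$, and let $0<\eta<1$. There are parameters satisfying (3.8) such that $\sum_dp_d=\infty$, $a_{d,j}=0$ for $j<(1-\eta)d$, and*
$$\sum_ja_{d,j}=\kappa_d\sqrt{\rho_d},\qquad\text{where }\kappa_d\le d\text{ and }\kappa_d\to\infty\text{ along }\mathcal D.$$

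*Proof.* Let $\mathcal A_d$ be the set of nonnegative vectors supported on $(1-\eta)d\le j\le d$ whose coordinates sum to $\sqrt{\rho_d}$. We claim that for every $\delta>0$ and $d_0\ge1$ there are finitely many $d\ge d_0$, weights $p_d>0$ with sum one, and vectors $a_d\in\mathcal A_d$ such that
$$\sum_dp_d\sum_{j\le k}a_{d,j}^2\le\delta l_k\qquad\text{for all }k.\tag{3.9}$$

Suppose that the claim fails for some $\delta$ and $d_0$. For $R\ge d_0$, consider the convex hull of the vectors
$$\Big(l_k^{-1}\sum_{j\le k}a_j^2\Big)_{0\le k\le R},\qquad a\in\mathcal A_d,\quad d_0\le d\le R.$$
This hull is disjoint from $(-\infty,\delta)^{R+1}$. Otherwise, take a convex combination in that set, and replace the vectors $a$ belonging to the same $d$ by their weighted mean. No coordinate increases, so (3.9) holds for $k\le R$, and hence for all $k$.

By the separation theorem, some probability vector $(q_k)_{0\le k\le R}$ has scalar product at least $\delta$ with every point of the hull. Put $v_j=\sum_{k=j}^Rq_k/l_k$. Then $v$ is nonincreasing, $0\le v_j\le1/l_0$, and
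$$\sum_j(l_j-l_{j-1})v_j\le1,\qquad\sum_jv_ja_j^2\ge\delta\quad(a\in\mathcal A_d,\ d_0\le d\le R).$$
Let $R\to\infty$ along a subsequence on which every $v_j$ converges. The limit has the same properties for all $d\ge d_0$.

Taking $a$ concentrated at $j=d$ shows that $v_d>0$ for $d\ge d_0$. So $h_j=1/v_j$ is finite and nondecreasing. Taking $a_j$ proportional to $h_j$ gives
$$\sum_{(1-\eta)d\le j\le d}h_j\le\rho_d/\delta.$$
By monotonicity, $\sum_{j\le d}h_j\le2\rho_d/(\eta\delta)$. Thus $\rho$ is admissible, a contradiction.

Now apply the claim for $m=1,2,\dots$, with $\delta=2^{-m}m^{-2}$ and with $d_0\ge m$ larger than every $d$ already used. Multiply the vectors obtained at stage $m$ by $m$. The resulting parameters have all the stated properties. ∎

Finally, we place these processes in a conditional density. Fix a smooth function $\varphi$ supported in $(-3,3)$, with $\varphi=1$ on $[-1,1]$ and $\int\varphi=0$.

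**Lemma 3.8.** *Assume (3.8). Let $B_d\in(0,1]$ be such that $B_d^{-1/2}3^{d/2}\max_j3^{-j}a_{d,j}$ decays exponentially in $d$. After finitely many $d$ are removed from $\mathcal D$, there is a process (1.1) with marginal density $f_0$, smooth conditional densities between $f_0/2$ and $3f_0/2$, and $\overline\Theta_2(n)=O(nl(n))$, such that*
$$H_n(x)=B_d^{-1/2}S_n^{(d)}\qquad\text{for }|x-6d|\le B_d,\ d\in\mathcal D.\tag{3.10}$$
*If $B_d=1$ for all $d$, then also $\overline\Psi_2(n)+\overline\Phi_2(n)=O(nl(n))$.*

*Proof.* The functions $\varphi_d(x)=B_d^{-1/2}\varphi((x-6d)/B_d)$ have disjoint supports, and $f_0\ge\exp(-C\sqrt{d+1})$ on the support of $\varphi_d$. By Lemma 3.6(a), once finitely many $d$ are removed,
$$f_0+\sum_{d\in\mathcal D}Y_t^{(d)}\varphi_d$$
is a smooth probability density between $f_0/2$ and $3f_0/2$. Let $X_{t+1}$ be its quantile of order $u_{t+1}$.

Then $X$ has the form (1.1), and the displayed density is $f_1(\cdot|\mathcal F_t)$. Its mean is $f_0$, and (3.10) follows. Moreover,
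$$\overline\theta_2(k)\le|\varphi|_{L^2}\sum_d\theta^{(d)}(k),$$
so Lemma 3.6(c) applies. When $B_d=1$, the same estimate holds for the derivatives, with $\varphi'$ or $\varphi''$ in place of $\varphi$. ∎

*Proof of Theorem 3.1.* (i) By (2.2) and the Cauchy–Schwarz inequality,
$$R_n^{(1)}+R_n^{(2)}\le O_{\rm a.s.}(\sqrt{\log n})+Cn^{-1/2}|H_n|_{L^2}.\tag{3.11}$$
Apply Lemma 3.5 in $L^2(\mathbb R)$, and recall that $\log n=o(\rho(n))$. For the last assertion, apply the lemma in $W^{1,2}(\mathbb R)$ and use
$$\sup_x|Q_n(x)|\le C\sup_x|H_n(x)|\le C|H_n|_{W^{1,2}}.$$

(ii) Choose $\gamma\in(0,1)$ such that $b_n\ge n^{-\gamma}$ for large $n$. Take the parameters of Lemma 3.7 with $\eta=(1-\gamma)/4$. For the first process, let
$$B_d=\max\{b_n:3^{d+1}\le n<3^{d+2}\},$$
omitting the finitely many $d$ for which $B_d>1$. For the second process, let $B_d=1$. In both cases,
$$B_d^{-1/2}3^{d/2}\max_j3^{-j}a_{d,j}\le Cd\sqrt{\rho_d}\,3^{(\gamma/2-1/2+\eta)d}=Cd\sqrt{\rho_d}\,3^{-\eta d}.$$
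Since $\rho$ is slowly varying, Lemma 3.8 applies.

The events in Lemma 3.6(b) are independent, and their probabilities have infinite sum. Almost surely, therefore, there are infinitely many $d\in\mathcal D$ for which some $n\in[3^{d+1},3^{d+2})$ satisfies
$$|S_n^{(d)}|\ge c\,\kappa_d\sqrt{n\rho(n)}.\tag{3.12}$$
For these $n$, when $d$ is large, we have $b_n\le B_d$, and (3.10) gives
$$Q_n(6d)=B_d^{-1/2}S_n^{(d)},\qquad\int_{6d}^{6d+b_n}H_n(x)\,dx=b_nB_d^{-1/2}S_n^{(d)}.$$

For the first process, regular variation gives $b_n\ge cB_d$. By (2.2), both $R_n^{(1)}$ and $R_n^{(2)}$ are then at least
$$c\kappa_d\sqrt{\rho(n)}-O_{\rm a.s.}(\sqrt{\log n}).$$
For the second process, $R_n^{(3)}\ge c\kappa_d\sqrt{\rho(n)}$. Since $\kappa_d\to\infty$ and $\rho(n)\ge\log n$, we obtain (3.1). ∎

*Proof of Corollary 3.2.* If $l$ is bounded, apply (3.3) with $n_m=m$ and let $N\to\infty$. This gives $|H_n|_{L^2}^2=O_{\rm a.s.}(n\log n)$, which also follows from [3]. Now use (3.11) and the bias bound.

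If $l$ is unbounded, then $\rho(n)=\log(3n)$ is not admissible. The first process of Theorem 3.1(ii) satisfies Condition 2.1, and its bias is $O((\log n/n)^{2/5})$. By (3.1), it violates the asserted rate almost surely. ∎

### 3.2. The sharp maximal inequality

Put $\sigma_j^2=3^{-j}\Theta(3^j)$. For real processes, Wu [11, Theorem 1 and Proposition 1] bounds $\|\max_{k\le3^d}|S_k|\|$ by a constant multiple of $3^{d/2}\sum_{j\le d}\sigma_j$. The inequality of Peligrad and Utev [5] leads to the same bound in terms of $\Theta$. The next theorem inserts the weights $(d-j+1)^{-1/2}$ and shows that the result has the optimal order.

**Theorem 3.9.**

(i) *For every centered, square integrable causal process in a separable Hilbert space, with an absolute constant $C$,*
$$\Big\|\max_{k\le3^d}|S_k|\Big\|\le C\,3^{d/2}\sum_{j=0}^d\frac{\sigma_j}{\sqrt{d-j+1}}.\tag{3.13}$$
*In particular, $E\max_{k\le n}|S_k|^2\le C\,\Theta(n)\log(n+1)$.*

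(ii) *Let $l$ be as in Section 2. There is $c>0$ such that, for every $d\ge2$, some bounded centered real causal process satisfies $\Theta(n)\le nl(n)$ for all $n$, and*
$$P\Big(\max_{k\le3^d}|S_k|\ge c\,3^{d/2}\sum_{j=0}^d\sqrt{\frac{l_j}{d-j+1}}\Big)\ge\frac14.$$

(iii) *There is a single process satisfying Condition 2.1(i), with $\overline\Theta_2(n)+\overline\Psi_2(n)+\overline\Phi_2(n)=O(n\log n)$, such that*
$$\int_{\mathbb R}E\max_{k\le n}H_k^2(x)\,dx\ge cn(\log n)^2$$
*for infinitely many $n$. Thus (1.3) fails.*

*Proof.* (i) Let $j_i=(d-2^i+1)_+$, and let $k_i$ be $k$ rounded down to a multiple of $3^{j_i}$. Then $|S_{k_0}|\le|S_{3^d}|$, whose norm is at most $3^{d/2}\sigma_d$.

If $j_i>0$, apply (3.2) in each of the $3^{d-j_i}$ blocks of length $3^{j_i}$, to the multiples of $3^{j_{i+1}}$. There are at most $3^{2^i}$ of these in each block. Summing over the blocks gives
$$E\max_{k\le3^d}|S_{k_{i+1}}-S_{k_i}|^2\le C\,3^d2^i\sigma_{j_i}^2.$$
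Because $\sigma_j$ is nondecreasing,
$$2^{i/2}\sigma_{j_i}\le2\sum_{j:\,2^{i-1}<d-j+1\le2^i}\frac{\sigma_j}{\sqrt{d-j+1}}.$$
Minkowski's inequality now yields (3.13). The sum in (3.13) is at most $2\sigma_d\sqrt{d+1}$, and $\Theta(3^d)\le9\Theta(n)$ for $3^{d-1}<n\le3^d$. This gives the second assertion.

(ii) For $i\in\mathbb Z$, let $E_i=\{0\le j\le d-2:2^i\le l_j<2^{i+1}\}$. Use Lemma 3.6 with $\mathcal D=\{d-2\}$, $p_{d-2}=1$ and weights
$$a_j=\big(2^{i-1}/\#E_i\big)^{1/2},\qquad j\in E_i.$$
Condition (3.8) holds by summing a geometric series. Moreover,
$$\sum_{j\in E_i}\sqrt{\frac{l_j}{d-j+1}}\le2\sqrt{2^{i+1}\,\#E_i}=4\sum_{j\in E_i}a_j.$$
The terms with $j=d-1$ and $j=d$ are bounded by a constant times the term with $j=d-2$. After multiplying the process by a constant depending only on $l$, the assertion follows from Lemma 3.6(b) and (c).

(iii) Take $l(n)=\log(3n)$, $\mathcal D=\{2,4,8,\dots\}$ and $p_d=1$. Let $a_{d,j}=1$ for $3d/4<j\le d$, and $a_{d,j}=0$ otherwise. These ranges of $j$ are disjoint, so (3.8) holds. Lemma 3.8 applies with $B_d=1$. For $n=3^{d+2}$ and large $d\in\mathcal D$, Lemma 3.6(b) and (3.10) show that the integral over $|x-6d|\le1$ is at least $c3^dd^2$. ∎

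Part (i) also repairs (1.3). Let $\theta_x$ be the dependence measure of the real process $f_1(x|\mathcal F_t)-f(x)$. Since $\int\theta_x(k)^2dx=\overline\theta_2(k)^2$, applying (i) for each $x$ and integrating with Minkowski's inequality gives
$$\int_{\mathbb R}E\max_{k\le n}H_k^2(x)\,dx\le C\,\overline\Theta_2(n)\log(n+1).$$
By (iii), the order of the logarithmic factor cannot be reduced.

## 4. Applications

We first make Definition 2.2 explicit.

**Theorem 4.1.** *Let $l$ be as in Section 2, and let $g\ge1$ be nondecreasing and slowly varying.*

(i) *If $\sum_j1/g(3^j)<\infty$, then $\rho=lg$ is admissible.*

(ii) *If $l(n^2)=O(l(n))$, then $\rho(n)=g(n)\log(3n)$ is admissible if and only if*
$$\sum_{j\ge0}\frac{l_j-l_{j-1}}{g(3^j)}<\infty.\tag{4.1}$$

*Proof.* (i) Monotonicity and summability give $\log n=o(g(n))$, so $\rho(n)\ge\log n$ eventually. Put
$$E_i=\{j\ge0:2^i\le l_j<2^{i+1}\},\qquad t_i=\sum_{j\in E_i}\frac1{g(3^j)},$$
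and define $1/h_j=\sum_{k\ge i}2^{-k}t_k$ for $j\in E_i$. Then $h$ is nondecreasing, and the series in (2.3) is at most $2\sum_kt_k<\infty$.

For $j\in E_i$ we have $h_j\le2^i/t_i$, while $E_i\cap[0,d]$ has at most $t_ig(3^d)$ elements. Hence
$$\sum_{j\le d}h_j\le g(3^d)\sum_{i:\,2^i\le l_d}2^i\le2\rho_d.$$

(ii) If (4.1) holds, take $h_j=g(3^j)$. Conversely, if $h$ satisfies (2.3), then monotonicity gives $h_{\lfloor d/2\rfloor}\le Cg(3^d)$. The series in (4.1) is therefore at most
$$C\sum_d\frac{l_d-l_{d-1}}{h_{\lfloor d/2\rfloor}}=C\sum_k\mu_kl_{2k+1}\le C\sum_k\mu_kl_k<\infty.\qquad∎$$

Taking $g(n)\sim\log n\,(\log\log n)^2$ in part (i), Theorem 3.1 proves (1.2) for our functions $l$ without using (1.3). Part (ii) shows how much room is left. In the following examples $s>0$, and the formulas are understood for large $n$.

| $l(n)$ | $\rho(n)$ | Admissible exactly when |
|---|---|---|
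| $(\log n)^s$ | $l(n)\log n\,(\log\log n)^\beta$ | $\beta>1$ |
| $(\log\log n)^s$ | $l(n)\log n\,(\log\log\log n)^\beta$ | $\beta>1$ |

The examples also affect the empirical distribution function itself. Take the second process of Theorem 3.1(ii) with $\rho(n)=\log(3n)$. For $3^{d+1}\le n<3^{d+2}$, the increment of $\widetilde G_{n,1}$ over $(6d,6d+1]$ is $O_{\rm a.s.}(\sqrt{\log n})$, by Azuma's inequality and the Borel–Cantelli lemma. From (3.10) and (3.12),
$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,\sup_x|F_n(x)-F(x)|=\infty\quad\text{almost surely}.$$
This occurs with $\overline\Theta_2(n)+\overline\Psi_2(n)+\overline\Phi_2(n)=O(nl(n))$, however slowly $l$ diverges.

Finally, the failure in Corollary 3.2 is a property of the estimator computed at every sample size. It is not a lower bound for all estimators: discarding up to half of the data can restore the iid rate.

**Corollary 4.2.** *Assume Condition 2.1 with $b_n=(\log n/n)^{1/5}$, and suppose that $\overline\Theta_2(n)=O(n(\log n)^s)$ for some $0<s<1$. Put $\widehat f_n=f_{2^m}$ for $2^m\le n<2^{m+1}$. Then*
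$$\sup_x|\widehat f_n(x)-f(x)|=O_{\rm a.s.}\big((\log n/n)^{2/5}\big).$$

*Proof.* Choose $s<s'<1$. Apply (3.3) with $n_m=2^m$, $M=2^i$, $N=2^{2^i}$ and $\lambda=2^{is'}$. The exceptional probabilities are $O(2^{-i(s'-s)})$, so they are summable in $i$. Hence
$$|H_{2^m}|_{L^2}^2=O_{\rm a.s.}(2^mm^{s'}\log m)=o_{\rm a.s.}(2^mm).$$
The result follows from (3.11) and the bias bound. ∎
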